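\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTL}{LTL\xspace}
\newcommand{\LTLf}{\texorpdfstring{LTL$_f$}{LTLf}\xspace}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\env}{\mathit{env}}
\newcommand{\Envs}{\llbracket\env\rrbracket}
\newcommand{\stopact}{\mathbf{stop}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Plays}{\mathsf{Plays}}
\newcommand{\Force}{\mathsf{Force}}
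\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Agn}{\mathsf{Agn}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\sm}{\mathsf{sum}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\none}{\mathsf{none}}

\title{Maintain Your Rights, but Do Not Count Them:\\
A Dichotomy for \LTLf Synthesis\\ with Recurring Duties and Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A duty is a task that an agent must fulfill, and a right is a task that it must remain able to fulfill. Zhu and De Giacomo proved that \LTLf synthesis with one duty, one right and at most one later update is 2EXPTIME-complete under safety environment specifications. We determine the complexity when duties and rights from a finite catalogue arrive any number of times and the rights may contradict each other. The agent has full observability, and a downward-closed quota says how often, and in which combinations, it may claim its rights. We prove a dichotomy over all quotas. If the quota restricts only \emph{which} rights are claimed, the problem is still 2EXPTIME-complete, even under arbitrary \LTL environment specifications. For every other quota it is 3EXPTIME-complete. In particular, one recurring right that may be claimed once makes synthesis strictly harder than standard \LTLf synthesis. If rights are granted at most $g$ times, then time and transducer size $2^{g\cdot 2^{O(n)}}$ suffice for problems of size $n$. We match this bound on transducer size, up to the constant in $O(n)$, for $g$ up to doubly exponential in $n$.
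\end{abstract}

\section{Introduction}

Picture a service robot on a long shift. Each reported spill gives it a new \emph{duty}, namely to mop the floor. Each room it finishes earns it a new \emph{right}, namely to visit the charger if it wishes. Some rights exclude each other: it may end the shift at either of two docks, but not at both. Others are rationed: of all the recharges it earns, it may claim three. The robot does not know how many duties and rights it will receive, or when. We want to guarantee in advance that it will discharge all its duties and that every claim it is entitled to make can be honored.

Zhu and De Giacomo~\cite{ZD22} introduced synthesis with duties and rights for Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13,DV15}. They proved 2EXPTIME-completeness for one duty and one right under a safety environment specification, and also when one further duty and one further right arrive after a given history. In both cases they decide realizability by testing whether all the tasks can be enforced together. They discuss multiple updates and contradictory rights as extensions, and warn of a combinatorial explosion, but do not determine the complexity.

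Related work treats other aspects of changing or conflicting goals. Live synthesis~\cite{FKM21} handles one update of a running system, at a known or an arbitrary moment, and is 2EXPTIME-complete. Incremental synthesis~\cite{DLPPV26}, also 2EXPTIME-complete, and online goal management~\cite{DLPP26} handle sequences of \LTLf goals. They need not know the goals beforehand, but they test each goal on arrival and do not guarantee that later goals can be accepted. Multi-property synthesis~\cite{WSAPDV26} and optimal synthesis~\cite{CSTZ26} look for the best achievable subsets of a fixed list of goals. Memoryful alternating-time logic~\cite{MMV10} expresses nested abilities for goals evaluated from the start of the play. To our knowledge, no earlier result covers an unbounded stock of rights, each evaluated from the moment it was granted.

In our model, a finite catalogue lists \LTLf duties and rights. Each has a trigger that determines the histories after which it arrives. Rights do not expire, and the agent has full observability. A \emph{quota} is a downward-closed set of vectors that says how many grants of each right may be claimed. It is \emph{qualitative} if it restricts only which rights are claimed, and \emph{counting} otherwise. We prove the following.
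\begin{itemize}
\item For every qualitative quota, realizability is 2EXPTIME-complete (Theorem~\ref{thm:main}). This extends the main theorem of~\cite{ZD22}, within the same complexity class, to unboundedly many arrivals, arbitrary patterns of conflict among rights, and arbitrary \LTL environment specifications.
\item For every counting quota, realizability is 3EXPTIME-complete (Theorem~\ref{thm:main}). Hardness needs only one initial duty and an unconstrained environment. So the qualitative quotas are exactly those to which the bound of~\cite{ZD22} extends.
\item For a problem of size $n$ with at most $g$ grants per history, time and transducer size $2^{g\cdot 2^{O(n)}}$ suffice for every quota (Theorem~\ref{thm:upper}). For every power of two $g$ with $2\le g\le 2^{2^n}$, some problem of size $O(n)$ with at most $g$ grants and one permitted claim needs $2^{g\cdot2^n}$ states (Theorem~\ref{thm:memory}).
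\end{itemize}

The upper bounds use formula progression~\cite{BK00} in the semantic form given by the reversal of alternating automata~\cite{CKS81}. Representing an ability by a winning region is the idea of~\cite{ZD22}. The lower bounds use nested counters and adversarial challenges, which are classical~\cite{S74,VS85}. A remembered position is known to cost an exponential in logics with forgettable past~\cite{LMS02} and in hybrid branching-time logics~\cite{KWLS09}. We show that a claim under any counting quota can act as such a position, although all formulas are plain \LTLf.

\section{Preliminaries}

\subsection{\LTLf Basics}

\LTLf formulas are given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Next\varphi\mid\varphi\Until\varphi$ and are evaluated at the positions $0\le t<|\pi|$ of a finite word $\pi$~\cite{DV13}. The formula $\Next\varphi$ holds at $t$ if position $t+1$ exists and satisfies $\varphi$. The formula $\varphi_1\Until\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\ge t$ and $\varphi_1$ holds throughout $[t,t')$. We write $\pi\models\varphi$ for $\pi,0\models\varphi$. \LTL has the same syntax and is evaluated on infinite words.

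We use $\Diamond$, $\Box$ and the Boolean abbreviations as usual, with $\oplus$ for exclusive or. The formula
\[
\fin(\varphi):=\Diamond(\varphi\wedge\neg\Next\at{true})
\]
says, at any position, that $\varphi$ holds at the last position. Sizes count symbols, each atom being one symbol. We write $h[t,t')$ for the factor of $h$ on the positions $t,\dots,t'-1$, and $\preceq$ for the prefix order.

\subsection{Synthesis with Environment Specifications}

The environment controls the atoms $\X$ and the agent controls the atoms $\Y$. In each step the environment picks $X\subseteq\X$, and then the agent picks $Y\subseteq\Y$. As in~\cite{ZD22}, the move $Y=\emptyset$ is called $\stopact$. Let $\Sigma$ be the set of letters $X\cup Y$ with $Y\ne\stopact$. A \emph{history} is a word in $\Sigma^*$.

An environment strategy $\gamma:(2^\Y)^*\to2^\X$ and an agent strategy $\sigma:(2^\X)^+\to2^\Y$ determine an infinite word $\Trace(\gamma,\sigma)$. Its part before the first $\stopact$ is $\Play(\gamma,\sigma)$, which is infinite if the agent never stops. A strategy is \emph{compatible} with a word if it prescribes its player's moves in that word. A \emph{transducer} is a finite-state machine that implements an agent strategy by reading $X$, writing $Y$ and updating its state.

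An environment specification $\env$ is either an \LTL formula or a \emph{safety specification}, that is, an \LTLf formula required of all nonempty prefixes. Following~\cite{ADMR19}, $\Envs$ is the set of those $\gamma$ for which $\Trace(\gamma,\sigma)$ satisfies $\env$ for every $\sigma$. We assume $\Envs\neq\emptyset$. A history is \emph{legal} if some $\gamma\in\Envs$ is compatible with it. For $\sigma$ compatible with a legal history $h$, let
\[
\Plays(\sigma,h)=\{\Play(\gamma,\sigma)\mid\gamma\in\Envs\text{ is compatible with }h\}.
\]
Such a $\sigma$ \emph{forces} $T\subseteq\Sigma^*$ from $h$ if $\Plays(\sigma,h)\subseteq T$. In particular, it stops against all these $\gamma$. Under a safety specification it can be made to stop on every trace, as~\cite{ZD22} requires, by stopping as soon as the history is illegal.

Let $\Force(T)$ be the set of legal histories from which some strategy forces $T$. This operator is monotone and has two further properties.
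\begin{itemize}
\item[(P1)] If $\sigma$ forces $T$ from $h$ and $h\preceq h'\preceq\pi\in\Plays(\sigma,h)$, then $\sigma$ forces $T$ from $h'$.
\item[(P2)] $\Force(\Force(T))\subseteq\Force(T)$.
\end{itemize}
Property (P1) holds because $\Plays(\sigma,h')\subseteq\Plays(\sigma,h)$. For (P2), follow a strategy that forces $\Force(T)$. When it is about to stop after $\pi$, switch to a strategy that forces $T$ from $\pi$.

\subsection{Two-player Games}

We use the following standard results. An \LTLf formula of size $n$ has an equivalent DFA with $2^{2^{O(n)}}$ states, and \LTLf realizability is 2EXPTIME-complete~\cite{DV15}. An environment specification of size $n$ has an equivalent deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities~\cite{VW94,P07}. Both automata can be built in time $2^{2^{O(n)}}$. Parity games of size $N$ with $d$ priorities are positionally determined and can be solved in time $N^{O(d)}$~\cite{Z98}.

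Let $\A_e$ be a deterministic parity automaton for $\env$, with transition function $\delta_e$ and $d$ priorities. Let $\Env$ be the set of states from which the environment can enforce acceptance. A move $X$ is \emph{legal} at $e\in\Env$ if $\delta_e(e,X\cup Y)\in\Env$ for all $Y\subseteq\Y$. In that case the letters $X\cup Y\in\Sigma$ are also called legal at $e$.

An \emph{arena} is a finite deterministic transition system $(Q,\delta)$ whose states have a component in $\Env$, updated by $\delta_e$, and which has transitions on exactly the legal letters. For $U\subseteq Q$, consider the game in which the environment picks legal moves and the agent picks moves other than $\stopact$. The agent wins if $U$ is visited or the parity condition of $\A_e$ fails. This is a parity game once $U$ is made absorbing. Its winning region $\Win(U)$, and a positional strategy that wins throughout it, can be computed in time $(|Q|\,2^{|\X\cup\Y|})^{O(d)}$.

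The next lemma is a form of the reduction of~\cite{ADMR19} from environment specifications to implications.

\begin{lemma}\label{lem:game}
The legal histories are exactly the finite sequences of legal letters. Let $h$ be one, let $q\in Q$ have the state of $\A_e$ after $h$ as its component, and let $T=\{hu\text{ legal}\mid\delta(q,u)\in U\}$. Then $h\in\Force(T)$ iff $q\in\Win(U)$. In that case $T$ is forced by following $h$, then playing a winning strategy from $q$, and stopping at the first visit to $U$.
\end{lemma}
\begin{proof}
Every $\gamma\in\Envs$ makes only legal moves, since otherwise the agent could leave $\Env$ and, by determinacy, falsify $\env$. Conversely, take a sequence of legal letters that is finite, or is infinite and satisfies $\env$. The environment can follow it until it ends or the agent deviates, and then switch to a winning strategy from the current state of $\Env$. So some $\gamma\in\Envs$ is compatible with the sequence. This proves the first assertion.

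($\Leftarrow$) If the stated strategy never stopped against some $\gamma\in\Envs$ compatible with $h$, the trace would be legal, satisfy $\env$ and avoid $U$. This contradicts winning.

($\Rightarrow$) In the game, imitate a strategy $\sigma$ that forces $T$ from $h$. If $\sigma$ answers a legal move after $hu$ with $\stopact$, then $hu\in\Plays(\sigma,h)$ by the first paragraph, so $U$ has been visited. If $\sigma$ never stops, the trace violates $\env$, because otherwise it would be an infinite member of $\Plays(\sigma,h)$.
\end{proof}

\section{Synthesis with Recurring Duties and Rights}\label{sec:synthesis}

A \emph{trigger} is a set of histories. It is given by an \LTLf formula that selects its nonempty members and a bit that tells whether it contains $\epsilon$. Two examples are $\at{init}=\{\epsilon\}$ and $\at{always}=\Sigma^*$. Triggers may mention $\X$, so the environment may control when they fire.

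\begin{definition}
A \emph{quota} is a nonempty downward-closed set $D\subseteq\N^m$. It is \emph{qualitative} if $v\in D$ and $v_j\ge1$ imply $v+\mathbf 1_j\in D$, where $\mathbf 1_j$ is the $j$-th unit vector. Otherwise it is \emph{counting}.
\end{definition}

Thus $D$ is qualitative iff membership in $D$ depends only on which coordinates are nonzero. A quota is given by a monotone Boolean circuit over tests $v_j\le c$, with $c$ in binary. Every quota has such a description, since by Dickson's lemma its complement has finitely many minimal vectors.

A \emph{problem} is a tuple
\[
\P=\bigl(\env,\ (\theta_i,\varphi_i)_{1\le i\le\ell},\ (\eta_j,\psi_j)_{1\le j\le m},\ D\bigr).
\]
The duties $\varphi_i$ and the rights $\psi_j$ are \LTLf formulas, $\theta_i$ and $\eta_j$ are their triggers, and $D\subseteq\N^m$ is a quota.

Let $h$ be a history and $t\le|h|$. Duty $i$ is \emph{issued at $t$} if $h[0,t)\in\theta_i$. The pair $(j,t)$ is a \emph{grant} in $h$ if $h[0,t)\in\eta_j$. We say that $h$ \emph{meets} such a duty or grant if $t<|h|$ and its formula holds at position $t$ of $h$. For a set $C$ of grants, the vector $\#C\in\N^m$ counts the grants of each right in $C$.

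A \emph{situation} is a pair $(h,C)$, where $h$ is legal and $C$ is a set of grants in $h$ with $\#C\in D$. The set $C$ contains the grants claimed so far. The situation is \emph{fulfilled} if $h$ meets all duties issued in $h$ and all grants in $C$. The agent may enlarge $C$ at any moment, within the quota. It then changes strategy, and the new strategy must preserve the claims that remain possible.

\begin{definition}[Synthesis with recurring duties and rights]\label{def:family}
A \emph{right-aware family} is a set $W$ of situations, together with a strategy $\sigma_{h,C}$ for each $(h,C)\in W$, such that:
\begin{itemize}
\item[(a)] $\sigma_{h,C}$ forces $\{\pi\mid(\pi,C)\text{ is a fulfilled situation}\}$ from $h$;
\item[(b)] if $h\preceq h'\preceq\pi\in\Plays(\sigma_{h,C},h)$, then every situation $(h',C')$ with $C'\supseteq C$ is in $W$.
\end{itemize}
$\P$ is \emph{realizable} if some right-aware family contains $(\epsilon,\emptyset)$. Synthesis asks for such a family.
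\end{definition}

The agent may run forever if it makes infinitely many claims. Otherwise it stops in a fulfilled situation. A union of right-aware families is right-aware, so there is a largest set $W$, which we call $\Agn$.

The problem $(\env,\varphi_d,\varphi_r)$ of~\cite{ZD22} asks for a strategy $\sigma$ that enforces $\varphi_d$ and such that $\varphi_d\wedge\varphi_r$ can be enforced from every prefix of its plays. This is the case $\ell=m=1$, with both triggers $\at{init}$ and the qualitative quota $D=\N$. Indeed, a right-aware family yields $\sigma=\sigma_{\epsilon,\emptyset}$. Conversely, given $\sigma$, take the situations $(h,\emptyset)$ where $h$ is a prefix of a play of $\sigma$, and the situations $(h,\{(1,0)\})$ where $\varphi_d\wedge\varphi_r$ can be enforced from $h$. By (P1) they form a right-aware family. For an update after a history $h$, add a duty and a right with trigger $\{h\}$ and take $D=\N^2$. Then $(h,\emptyset)\in\Agn$ iff the four tasks can be enforced together from $h$, which is the game solved in~\cite[Section~4]{ZD22}.

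\begin{example}
The robot of the introduction has the duty $\Diamond\at{Mopped}$ with trigger $\fin(\at{Spill})$. Its first right is $\Diamond\at{BatteryFull}$, with trigger $\fin(\at{RoomDone})$. Its other rights are $\fin(\at{DockA})$ and $\fin(\at{DockB})$, with trigger $\at{init}$. The environment specification may include $\Diamond\Box\neg\at{Spill}$, which puts no bound on the number of spills. The quota ``$v_2=0$ or $v_3=0$'' is qualitative. Adding ``$v_1\le3$'' makes it counting.
\end{example}

Realizability can no longer be decided by testing the conjunction of the rights, or by testing each right separately.

\begin{example}
Let the agent choose an atom $p$ freely. Take the duty $\at{true}$ and two rights, all with trigger $\at{init}$, and the quota ``$v_1=0$ or $v_2=0$''. The rights $\fin(p)$ and $\fin(\neg p)$ contradict each other, yet the problem is realizable, because one more letter honors either claim. The rights $p$ and $\neg p$ can each be enforced, yet the problem is unrealizable, because the first letter destroys one of them.
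\end{example}

\subsection{Synthesis Technique}

We proceed in three steps. We characterize $\Agn$ as a greatest fixpoint, summarize situations by the states of a finite arena, and compute the fixpoint on that arena. Let $n$ be the size of $\P$.

\medskip\noindent\textbf{Step 1.} Characterize $\Agn$. For a set $W$ of situations, let $\Exit(W,C)$ be the set of histories $\pi$ such that $(\pi,C)$ is a fulfilled situation and every situation $(\pi,C')$ with $C'\supseteq C$ is in $W$. Define the monotone operator
\[
F(W)=\{(h,C)\text{ a situation}\mid h\in\Force(\Exit(W,C))\}.
\]
It considers only claims made at the end of a play. This is enough, because a claim made earlier can be served later.

\begin{lemma}\label{lem:fix}
$\Agn$ is the greatest fixpoint of $F$. If each $\sigma_{h,C}$ with $(h,C)\in\Agn$ forces $\Exit(\Agn,C)$ from $h$, then these strategies form a right-aware family.
\end{lemma}
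\begin{proof}
Conditions (a) and (b), the latter with $h'=\pi$, give $\Agn\subseteq F(\Agn)$. So $\Agn$ is contained in the greatest fixpoint $W$.

For each $(h,C)\in W$, choose any $\sigma_{h,C}$ that forces $\Exit(W,C)$ from $h$. Condition (a) holds. Let $(h',C')$ be as in (b). By (P1), every $\pi\in\Plays(\sigma_{h,C},h')$ lies in $\Exit(W,C)$. Since $\pi$ extends $h'$, the pair $(\pi,C')$ is a situation. Hence $(\pi,C')\in W=F(W)$, that is, $\pi\in\Force(\Exit(W,C'))$. By (P2), $h'\in\Force(\Exit(W,C'))$, so $(h',C')\in F(W)=W$. Thus $W$ is right-aware, and $W=\Agn$.
\end{proof}

\noindent\textbf{Step 2.} Build the arena. Let $\at{Cl}$ be the set of subformulas of the duties and rights, and let $\Theta=2^{\at{Cl}}\cup\{\bot\}$. The \emph{type} of a word is given by $\tp(\epsilon)=\bot$ and, for $u\neq\epsilon$, by $\tp(u)=\{\beta\in\at{Cl}\mid u\models\beta\}$. For each letter $a$, the one-step expansion laws of \LTLf give a function $f_a:\Theta\to\Theta$ with $\tp(au)=f_a(\tp(u))$.

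For $\rho\subseteq\Theta$, put $\rho\cdot a=f_a^{-1}(\rho)$, and extend this action to words from left to right. Then $\tp(u)\in\rho\cdot w$ iff $\tp(wu)\in\rho$. Since the action is an inverse image,
\begin{equation}\label{eq:cap}
(\rho\cap\rho')\cdot a=(\rho\cdot a)\cap(\rho'\cdot a)\qquad\text{and}\qquad\Theta\cdot a=\Theta.
\end{equation}
Let $[\beta]=\{\tau\subseteq\at{Cl}\mid\beta\in\tau\}$. A duty or grant with formula $\beta$ and time $t$ has the \emph{residual} $[\beta]\cdot h[t,|h|)$ at $h$. It is met by $h$ iff this residual contains $\bot$.

Replace $\A_e$ by its product with DFAs for all triggers, so that its state also tells which triggers fire. Put $K=1$ if $D$ is qualitative. Otherwise let $K$ be one more than the largest constant in the description of $D$. Write $\overline v$ for the vector with coordinates $\min(v_j,K)$. For all $v,v'\in\N^m$ we have
\begin{equation}\label{eq:trunc}
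v+v'\in D\iff\overline v+v'\in D,\qquad\text{and}\qquad\overline{\overline v+v'}=\overline{v+v'}.
\end{equation}
The \emph{summary} of a situation is $\sm(h,C)=(e,R,\rho,v)$, where:
\begin{itemize}
\item $e$ is the state of $\A_e$ after $h$;
\item $R=(R_1,\dots,R_m)$, and $R_j$ is the set of residuals at $h$ of all grants of right $j$, claimed or not. If $D$ is qualitative, we \emph{merge} each nonempty $R_j$ into the singleton $\{\bigcap R_j\}$;
\item $\rho$ is the intersection of the residuals at $h$ of all issued duties and all grants in $C$, the empty intersection being $\Theta$;
\item $v=\overline{\#C}$.
\end{itemize}
Merging is what saves an exponential for qualitative quotas.

Let $Q$ consist of all tuples $(e,R,\rho,v)$ such that $(e,R)$ arises from some legal history, $\rho\subseteq\Theta$ and $v\in D\cap\{0,\dots,K\}^m$. For a letter $a$ that is legal at $e$, define $\delta((e,R,\rho,v),a)=(e',R',\rho',v)$ by $e'=\delta_e(e,a)$ and
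\begin{align*}
R'_j&=\{\xi\cdot a\mid\xi\in R_j\}\cup\{[\psi_j]\mid\eta_j\text{ fires at }e'\},\\
\rho'&=(\rho\cdot a)\cap\bigcap\{[\varphi_i]\mid\theta_i\text{ fires at }e'\},
\end{align*}
merging $R'_j$ if $D$ is qualitative. The pairs $(e,R)$ are found by forward search from the empty history. By~\eqref{eq:cap}, for every situation $(h,C)$ and every legal $hu$,
\begin{equation}\label{eq:hom}
\sm(hu,C)=\delta(\sm(h,C),u).
\end{equation}

A \emph{selection} at $q=(e,R,\rho,v)$ is a tuple $S=(S_1,\dots,S_m)$ with $S_j\subseteq R_j$ and $v+|S|\in D$, where $|S|=(|S_1|,\dots,|S_m|)$. It leads to the state
\[
q[S]=\Bigl(e,\ R,\ \rho\cap\bigcap_{j}\bigcap_{\xi\in S_j}\xi,\ \overline{v+|S|}\Bigr).
\]
Selections correspond to claims only up to an order. Write $(e,R,\rho,v)\sqsubseteq(e,R,\rho',v')$ if $\rho\subseteq\rho'$ and $v\le v'$. The larger state is easier for the agent, since less is owed and less of the quota remains.

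\begin{lemma}\label{lem:claims}
Let $(h,C)$ be a situation and $q=\sm(h,C)$.
\begin{enumerate}
\item For every situation $(h,C')$ with $C'\supseteq C$, some selection $S$ at $q$ satisfies $q[S]\sqsubseteq\sm(h,C')$.
\item For every selection $S$ at $q$, some situation $(h,C')$ with $C'\supseteq C$ satisfies $\sm(h,C')\sqsubseteq q[S]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:trunc}, a tuple of subsets $S_j\subseteq R_j$ is a selection iff $\#C+|S|\in D$, and the last component of $q[S]$ is then $\overline{\#C+|S|}$.

(1) If $D$ is counting, let $S_j$ be the set of residuals of the grants of right $j$ in $C'\setminus C$. If $D$ is qualitative, let $S_j=R_j$ if there is such a grant, and $S_j=\emptyset$ otherwise. In both cases $\#C+|S|\le\#C'\in D$, so $S$ is a selection and the last components are ordered as required. The third component of $q[S]$ is contained in that of $q$ and in the residual of every grant in $C'\setminus C$. So it is contained in the third component of $\sm(h,C')$.

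(2) Suppose $D$ is counting. For each $j$ and each $\xi\in S_j$, pick one grant of right $j$ with residual $\xi$, possibly one already in $C$. Let $C'$ be $C$ together with these grants. Then $\#C'\le\#C+|S|\in D$, and the third components of $\sm(h,C')$ and $q[S]$ are equal.

Suppose $D$ is qualitative. Let $C'$ be $C$ together with all grants in $h$ of the rights $j$ with $S_j\ne\emptyset$. The vectors $\#C'$ and $\#C+|S|$ have the same nonzero coordinates. Hence $\#C'\in D$ and $\sm(h,C')=q[S]$.
\end{proof}

\noindent\textbf{Step 3.} Compute the fixpoint. Start with $Z_0=Q$ and put
\begin{align*}
U_k&=\{q=(e,R,\rho,v)\in Q\mid\bot\in\rho\text{ and }q[S]\in Z_k\text{ for every selection $S$ at }q\},\\
Z_{k+1}&=\Win(U_k).
\end{align*}
By monotonicity the sets $Z_k$ decrease, so they stabilize within $|Q|$ rounds. Let $Z$ and $U$ be the final sets. Let $\T$ be the transducer on $Q$ that plays a positional winning strategy for $\Win(U)$ and stops at the first visit to $U$.

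\begin{lemma}\label{lem:correct}
A situation $(h,C)$ is in $\Agn$ iff $\sm(h,C)\in Z$. The strategies that follow $h$ and then run $\T$ from $\sm(h,C)$ form a right-aware family on $\Agn$.
\end{lemma}
\begin{proof}
We first show by induction that every $Z_k$ is upward closed under $\sqsubseteq$. This is clear for $Z_0$. Let $q\sqsubseteq q'$. As $D$ is downward closed, every selection $S$ at $q'$ is a selection at $q$, and $q[S]\sqsubseteq q'[S]$. So $U_k$ is upward closed if $Z_k$ is. Moreover, the same words $u$ are legal from $q$ and $q'$, they yield the same runs of $\A_e$, and $\delta(q,u)\sqsubseteq\delta(q',u)$. Hence a strategy that wins from $q$, viewed as a function of the moves played, also wins from $q'$. So $Z_{k+1}$ is upward closed.

Let $W_0$ be the set of all situations and $W_{k+1}=F(W_k)$. We show by induction that $(h,C)\in W_k$ iff $\sm(h,C)\in Z_k$. This is clear for $k=0$. Assuming it for $k$, we claim that every situation $(\pi,C)$, with summary $q$, satisfies
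\begin{equation}\label{eq:exit}
\pi\in\Exit(W_k,C)\iff q\in U_k.
\end{equation}
The situation is fulfilled iff the third component of $q$ contains $\bot$, so it remains to compare claims with selections.

($\Rightarrow$) Given a selection $S$, take $C'$ from Lemma~\ref{lem:claims}(2). Then $(\pi,C')\in W_k$, so $\sm(\pi,C')\in Z_k$. Upward closure gives $q[S]\in Z_k$.

($\Leftarrow$) Given a situation $(\pi,C')$ with $C'\supseteq C$, take $S$ from Lemma~\ref{lem:claims}(1). Then $q[S]\in Z_k$. Upward closure gives $\sm(\pi,C')\in Z_k$, so $(\pi,C')\in W_k$.

Now \eqref{eq:hom}, \eqref{eq:exit} and Lemma~\ref{lem:game} show that $h\in\Force(\Exit(W_k,C))$ iff $\sm(h,C)\in\Win(U_k)$. This completes the induction.

Once $Z_{k+1}=Z_k$, we have $W_{k+1}=W_k$. So $W_k$ is the greatest fixpoint of $F$, which is $\Agn$. By~\eqref{eq:exit} and Lemma~\ref{lem:game}, the stated strategies force $\Exit(\Agn,C)$, and Lemma~\ref{lem:fix} applies.
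\end{proof}

Thus one precomputed transducer serves all sequences of claims. After a claim, the agent computes the new summary from the history and the claimed grants, and no game is solved again. By (b) and~\eqref{eq:exit}, $\T$ stops as soon as the duties and the claimed grants are met.

\begin{theorem}\label{thm:upper}
For a problem of size $n$ with a safety or \LTL environment specification, realizability can be decided and $\T$ can be constructed within the following time bounds, which also bound the size of $\T$:
\begin{enumerate}
\item $2^{2^{O(n)}}$ if the quota is qualitative;
\item $2^{2^{2^{O(n)}}}$ for every quota;
\item $2^{g\cdot2^{O(n)}}$ for every quota, if $g\ge1$ and every legal history has at most $g$ grants.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:correct}, $\P$ is realizable iff $\sm(\epsilon,\emptyset)\in Z$. Whether $D$ is qualitative can be tested in exponential time, on the vectors whose coordinates exceed the constants in its description by at most one.

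There are $N=2^{|\Theta|}\le2^{2^n+1}$ choices for $\rho$, at most $2^{O(n^2)}$ for $v$, and $2^{2^{O(n)}}$ for $e$. In the three cases, the number of tuples $R$ is at most $(N+1)^m$, $2^{mN}$ and $(mN+1)^g$, respectively. The number of selections at a state is at most $2^m$, $2^{mN}$ and $2^g$. So the arena and the selections can be enumerated within the stated bounds. Step~3 solves at most $|Q|+1$ parity games, each in time $(|Q|\,2^n)^{2^{O(n)}}$. Raising any of the three bounds to the power $2^{O(n)}$ preserves its form.
\end{proof}

In particular, exponentially many grants can be handled in doubly exponential time under any quota.

\section{The Cost of Counting Claims}

We now show that the third exponential is necessary for every counting quota. A single claim selects one position in the past, and the agent may choose its answer after seeing that position. Maintaining the right therefore expresses a statement of the form ``for every earlier position there is an answer''. We use such statements to compare addresses of exponential length.

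\subsection{Hardness for Every Counting Quota}

Fix a counting quota $D\subseteq\N^m$. After renumbering the rights, there is a vector $v\in D$ with $v_1\ge1$ and $v+\mathbf 1_1\notin D$. Choose $j_1,\dots,j_r$ such that
\[
v=\mathbf 1_1+\mathbf 1_{j_1}+\dots+\mathbf 1_{j_r}.
\]
All rights will have the trigger $\at{always}$. We call the grants $(j_l,l)$, for $1\le l\le r$, \emph{decoys}. By downward closure, a set $C$ with $\#C\in D$ that contains all decoys contains at most one other grant of right~$1$. For the quota $\{0,1\}\subseteq\N$ there are no decoys.

Every language in 3EXPTIME is decided by an alternating Turing machine $M$ in doubly exponential space~\cite{CKS81}. Given an input $x$, choose $n\ge1$ polynomial in $|x|$ and put $B=2^n$ and $L=2^B$. We may assume the following. We have $r<B$ and $|x|+2<L$. The machine has one tape with cells $0,\dots,L-1$ and starts on cell~$1$, where $x$ begins. It never visits the blank cells $0$ and $L-1$. It halts on every branch, and every nonhalting configuration has two successors.

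Write configurations as words in $\Gamma^L$, with the state attached to the scanned symbol. A pair of bits $b=(b_\forall,b_\exists)$ determines a step: universal states use the first bit and existential states the second. Halting configurations repeat. A fixed function $\Delta:\Gamma^3\times\{0,1\}^2\to\Gamma$ gives the new content of a cell from $b$ and the old contents of the cell and its two neighbors. Missing neighbors count as blank.

\medskip\noindent\textbf{Step 1.} Encode computations. The environment has two atoms, $\at{cut}$ and $\at{pick}$, and $\env=\at{true}$. The agent has atoms for:
\begin{itemize}
\item an $n$-bit \emph{index} $\at{idx}$, an address bit $\at{adr}$ and a carry bit $\at{car}$;
\item a \emph{window} $z=(z_-,z_0,z_+)\in\Gamma^3$ and a pair $b=(b_\forall,b_\exists)$;
\item an $n$-bit \emph{pointer} $\at{ptr}$, marks $d_1,\dots,d_r$ and \emph{waivers} $o_1,\dots,o_r$;
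\item a flag $\at{end}$, and an atom $\at{go}$ that occurs in no formula and serves to avoid $\stopact$.
\end{itemize}
Every valuation of the window atoms encodes some element of $\Gamma^3$. We abbreviate
\[
\at{bs}:=(\at{idx}=0),\qquad \at{be}:=(\at{idx}=B-1),\qquad \at{re}:=\at{be}\wedge\at{adr}\wedge\at{car}.
\]
These mark the start of a \emph{block}, the end of a block and the end of a \emph{row}. A word is \emph{well formed} if the following conditions hold, as far as the positions concerned exist.
\begin{itemize}
\item[(W1)] The index starts at $0$ and increases by one modulo $B$ in each step.
\item[(W2)] The bit $\at{car}$ is true at the start of a block. Within a block, its next value is $\at{car}\wedge\at{adr}$. The bit $\at{adr}$ is false throughout the first block.
\item[(W3)] The value of $\at{adr}$ at position $p+B$ is the value of $\at{adr}\oplus\at{car}$ at $p$.
\item[(W4)] The window is constant in each block. The pair $(z_-,z_0)$ of a block equals the pair $(z_0,z_+)$ of the preceding block. The first $z_-$ is blank, and the centers $z_0$ of the blocks in the first row spell the initial configuration.
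\item[(W5)] The pair $b$ is constant in each row, and $b_\forall=\at{pick}$ at the first position of the row.
\item[(W6)] The mark $d_l$ holds exactly at position $l$.
\end{itemize}
Number the blocks from $0$. By (W1)--(W3), the bits $\at{adr}$ of block $t$ spell its \emph{address} $t\bmod L$, least significant bit first. Hence a complete row has $L$ blocks.

For a propositional formula $\beta$, put
\[
\none(\beta):=\Box\neg(\beta\wedge\Next\at{true}),\qquad \one(\beta):=\neg\beta\Until(\beta\wedge\Next\none(\beta)).
\]
They say that $\beta$ holds at no position, respectively at exactly one position, from the current one up to but excluding the last.

All conditions except (W3) have \LTLf formulas of polynomial size. Most of them constrain the first position or two adjacent positions. The last part of (W2) is $\neg(\neg\at{be}\Until\at{adr})$. For the initial configuration, note that $\neg(\neg\at{be}\Until(\at{be}\wedge\Next\neg\beta))$ asserts $\beta$ at the start of the next block, if there is one. Nest this construct $O(|x|)$ times to specify the first cells, and end with $\neg(\neg\at{re}\Until(z_0\ne\text{blank}))$.

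Given (W1), the instance of (W3) in which $p+B$ is the last position is expressed by
\begin{equation}\label{eq:inc}
\Box\Bigl(\bigl(\one(\at{be})\wedge\at{idx}=\fin(\at{idx})\bigr)\to\bigl(\fin(\at{adr})\leftrightarrow(\at{adr}\oplus\at{car})\bigr)\Bigr),
\end{equation}
where $\fin$ is applied to tuples bit by bit. Let $\at{fmt}$ be the conjunction of all these formulas. A word is well formed iff all its nonempty prefixes satisfy $\at{fmt}$.

Call a well-formed word \emph{correct} if every complete block $t\ge L$ satisfies
\begin{equation}\label{eq:step}
z_0(t)=\Delta(z(t-L),b(t)),
\end{equation}
where the arguments are block numbers. In a correct word, the centers of the complete blocks spell a prefix of the computation of $M$ in which each row after the first results from the step given by its pair $b$. This follows by induction on $t$. The window $z(t-L)$ consists of the centers of the earlier blocks $t-L-1$, $t-L$ and $t-L+1$, with a blank in place of block $-1$. When a neighbor lies in a different row, it represents cell $L-1$ or cell $0$ and is therefore blank.

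\medskip\noindent\textbf{Step 2.} Compare addresses. For a parameter $c\in\{0,\dots,B-1\}$, treated as $n$ Boolean constants, put $\at{bit}_c:=\neg\at{be}\Until(\at{idx}=c\wedge\at{adr})$. At the start of a complete block, this formula gives bit $c$ of the address. Define
\begin{align*}
\at{diff}_c&:=\at{bit}_c\oplus\Diamond(\at{bs}\wedge\none(\at{be})\wedge\at{bit}_c),\\
\chi_c&:=\bigl(\one(\at{re})\wedge\fin(\at{be})\bigr)\to\bigl(\at{diff}_c\vee\fin(z_0)=\Delta(z,\fin(b))\bigr).
\end{align*}

\begin{lemma}\label{lem:local}
A well-formed word is correct iff, for each of its nonempty prefixes $w$ and each block start $p$ in $w$, there is a $c$ with $w,p\models\chi_c$.
\end{lemma}
\begin{proof}
The premise of $\chi_c$ holds exactly when $w$ ends with a complete block $t$ and $p$ starts a block $t'$ of the preceding row. In that case $\at{diff}_c$ says that their addresses differ in bit $c$. If $t'\ne t-L$, the addresses are distinct and some $c$ works. If $t'=t-L$, then $\at{diff}_c$ is false for every $c$, and $\chi_c$ is equivalent to~\eqref{eq:step}.
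\end{proof}

\noindent\textbf{Step 3.} Define the duty and the rights. Let $\at{sep}:=\at{cut}\vee\at{end}$. The \emph{main part} of a history $\pi$ is its longest prefix $w$ in which $\at{sep}$ never holds. Obtain $\beta^\downarrow$ from $\beta$ by recursively replacing $\Next\beta_1$ with $\Next(\neg\at{sep}\wedge\beta_1)$, and $\beta_1\Until\beta_2$ with $(\neg\at{sep}\wedge\beta_1)\Until(\neg\at{sep}\wedge\beta_2)$. By induction on $\beta$, for $p<|w|$ we have $\pi,p\models\beta^\downarrow$ iff $w,p\models\beta$.

Obtain $\chi^*$ from $\chi_c^\downarrow$ by replacing the bits of $c$ with the corresponding bits of $\fin(\at{ptr})$, which are not relativized. These have the same value at all positions of $\pi$. So for $p<|w|$ we have $\pi,p\models\chi^*$ iff $w,p\models\chi_c$, where $c$ is the pointer in the last letter of $\pi$.

Let $\at{acc}:=\fin(\at{be}\wedge\text{``$z_0$ carries an accepting state''})$. The problem $\P_x$ has one duty, with trigger $\at{init}$:
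\[
\varphi:=\at{cut}\vee\Bigl(\neg\at{sep}\wedge\Diamond\at{sep}\wedge\at{fmt}^\downarrow\wedge\bigl(\at{acc}^\downarrow\vee(\neg\at{sep}\Until\at{cut})\bigr)\Bigr).
\]
Put $\kappa_j:=\bigwedge_{l:\,j_l=j}(d_l\to\neg\fin(o_l))$. The rights, all with trigger $\at{always}$, are
\[
\psi_1:=\kappa_1\wedge\Bigl(\at{bs}\to\bigl(\chi^*\vee\textstyle\bigvee_{l}\fin(o_l)\bigr)\Bigr),\qquad \psi_j:=\kappa_j\quad(j>1).
\]
The quota is $D$. The problem $\P_x$ is computable from $x$ in polynomial time. Intuitively, a waiver exempts the agent from $\chi^*$, but it violates one decoy. It is therefore available exactly until all decoys have been claimed.

\begin{lemma}\label{lem:reduction}
$\P_x$ is realizable iff $M$ accepts $x$.
\end{lemma}
\begin{proof}
($\Leftarrow$) Consider the following behavior of the agent. In a \emph{writing phase} it produces a correct word. At the start of each row it copies $\at{pick}$ into $b_\forall$ and chooses $b_\exists$ so that $M$ accepts from the configuration of that row. It then knows all windows of the row, since the last $z_+$ is blank. This phase lasts until the environment plays $\at{cut}$ or the word written so far satisfies $\at{acc}$. One of these happens, because $M$ halts on every branch. From that step on, the agent writes \emph{answer letters}. In these, $\at{end}$ is true, the index is nonzero, no mark holds, and the pointer and waivers are arbitrary.

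Let $W$ consist of all situations $(h,C)$ in which $h$ can arise from this behavior. The strategy $\sigma_{h,C}$ completes the writing phase if necessary, appends one answer letter, and stops. Condition (b) of Definition~\ref{def:family} is immediate.

For (a), let $\pi$ be a resulting play, with main part $w$. It satisfies $\varphi$: either $\at{cut}$ holds at position $0$, or $w$ is nonempty and correct, and satisfies $\at{acc}$ or is followed by $\at{cut}$. Every grant $(j,t)\in C$ has $t\le|h|<|\pi|$. If $t\ge|w|$, the grant is met because $\psi_j$ holds vacuously at answer letters. To meet the other grants in $C$, the agent chooses the last letter as follows.
\begin{itemize}
\item Suppose some decoy $(j_l,l)$ is not in $C$. Set $o_l$ and no other waiver. The second conjunct of $\psi_1$ holds everywhere. The only formula that can fail is $\kappa_{j_l}$ at position $l$, and this grant is not claimed.
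\item Suppose all decoys are in $C$. Set no waiver, so that all $\kappa_j$ hold everywhere. No decoy is at a block start, since $r<B$. Hence $C$ has at most one grant $(1,p)$ such that $p$ is a block start of $w$. If there is one, set the pointer to a value $c$ with $w,p\models\chi_c$, which exists by Lemma~\ref{lem:local}.
\end{itemize}
So $W$ is right-aware, and it contains $(\epsilon,\emptyset)$.

($\Rightarrow$) Take a right-aware family $W$ containing $(\epsilon,\emptyset)$, and let $\sigma=\sigma_{\epsilon,\emptyset}$. Let $w$ be any nonempty history that is compatible with $\sigma$ and in which $\at{sep}$ never holds. Let the environment produce $w$ and then play $\at{cut}$. The resulting play $\pi$ satisfies $\varphi$, and hence its second disjunct. Because of $\Diamond\at{sep}$, it is longer than $w$. So its main part is $w$, and $w\models\at{fmt}$.

Let $p$ be a block start of $w$. We show that $w,p\models\chi_c$ for some $c$. If $|w|<B$, the premise of $\chi_c$ is false. Otherwise let $C$ consist of the decoys and $(1,p)$. Then $\#C=v\in D$, so $(\pi,C)\in W$ by (b). By (a), some extension $\pi'$ of $\pi$ meets every grant in $C$. Its main part is still $w$. By (W6), the decoys force all waivers to be false in the last letter of $\pi'$. Hence $\pi',p\models\chi^*$, and the pointer in that letter is the required $c$.

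The same argument applies to every nonempty prefix of $w$. So $w$ is well formed, and it is correct by Lemma~\ref{lem:local}.

Now suppose that $M$ rejects $x$. Let the environment never play $\at{cut}$. Whenever a completed row holds a universal configuration from which $M$ rejects, let it use $\at{pick}$ to select a successor from which $M$ rejects. The resulting play of $\sigma$ satisfies $\varphi$, so its main part is nonempty and satisfies $\at{acc}$. This main part is correct, and by induction $M$ rejects from the configuration of each of its rows. Hence no complete block has an accepting state at its center, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $D$ be a quota. Realizability with recurring duties and rights under $D$ is 2EXPTIME-complete if $D$ is qualitative, and 3EXPTIME-complete if $D$ is counting. The upper bounds hold for safety and \LTL environment specifications, also when a quota of the respective kind is part of the input. The lower bounds hold for each fixed $D$, with $\env=\at{true}$ and a single duty with trigger $\at{init}$.
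\end{theorem}
\begin{proof}
\emph{Membership.} This is Theorem~\ref{thm:upper}, parts 1 and 2.

\emph{Hardness.} If no right is ever granted, we obtain standard \LTLf realizability, which is 2EXPTIME-hard~\cite{DV15}. If $D$ is counting, Lemma~\ref{lem:reduction} reduces every language in 3EXPTIME to realizability under $D$.
\end{proof}

By the time hierarchy theorem, the two cases differ unconditionally. For a single recurring right, allowing no claim or any number of claims gives a 2EXPTIME-complete problem. Allowing at most $k$ claims, for any fixed $k\ge1$, gives a 3EXPTIME-complete one.

\subsection{Memory Needed to Maintain Rights}

The dependence on the number of grants in Theorem~\ref{thm:upper}(3) is also necessary. This holds even for the strategy that the agent follows while it has claimed nothing. The explosion therefore cannot be avoided by computing the other strategies on demand.

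\begin{theorem}\label{thm:memory}
Let $n\ge1$, $1\le s\le2^n$ and $g=2^s$. There is a realizable problem of size $O(n)$, with a safety specification, one duty, one right and the quota $\{0,1\}$, whose legal histories have at most $g$ grants and which has the following property. In every right-aware family containing $(\epsilon,\emptyset)$, every transducer for $\sigma_{\epsilon,\emptyset}$ has at least $2^{g\cdot2^n}$ states.
\end{theorem}
\begin{proof}
Let $B=2^n$. The environment will present a table of $gB$ bits and then ask for one of them. It controls $\at{idx}$, $\at{adr}$, $\at{car}$, a table bit $y$, a flag $f$, and atoms for four consecutive phases.
\begin{itemize}
\item The phase $\at{data}$ obeys (W1)--(W3), and $y$ is free. The flag $f$ is true exactly from the first position with $\at{idx}=s-1\wedge\at{adr}\wedge\at{car}$ onward. That position lies in block $g-1$. The phase ends at the first position with $\at{be}\wedge f$, so it has exactly $g$ blocks.
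\item The phase $\at{query}$ is one more block obeying (W1). Its address $t$ is free.
\item The phase $\at{ask}$ is a single position. Its index $\iota$ is free.
\item The phase $\at{idle}$ lasts forever.
\end{itemize}
This is a safety specification of size $O(n)$. Condition (W3) is imposed by~\eqref{eq:inc}, under the premise $\fin(\at{data})$, on all prefixes. For (W1), we say that the lowest bit always flips and that each other bit flips iff the bit below it changes from $1$ to $0$. The remaining conditions are the last part of (W2) and a constant number of conditions of size $O(n)$ on the first position or on adjacent positions. The specification mentions only environment atoms, so all choices of the free values are legal.

The agent controls a bit $\at{ans}$, the pointer $\at{ptr}$ and the atom $\at{go}$. Its duty is $\Diamond\at{ask}$, with trigger $\at{init}$. The trigger of the right consists of $\epsilon$ and the histories satisfying $\fin(\at{data}\wedge\at{be}\wedge\neg f)$. So the right is granted exactly at the starts of the $g$ data blocks. Its formula is
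\begin{align*}
\psi:={}&\Bigl(\bigl(\neg\at{be}\Until(\at{idx}=\iota\wedge y)\bigr)\leftrightarrow\Diamond(\at{ask}\wedge\at{ans})\Bigr)\\
&\vee\Bigl(\at{bit}_c\oplus\Diamond(\at{query}\wedge\at{idx}=c\wedge\at{adr})\Bigr),
\end{align*}
where bit $l$ of $\iota$ stands for $\Diamond(\at{ask}\wedge\at{idx}_l)$ and bit $l$ of $c$ stands for $\fin(\at{ptr}_l)$. It has size $O(n)$. Consider a legal history that contains the $\at{ask}$ position. At the start of data block $t'$, the formula $\psi$ says that the answer equals table bit $\iota$ of block $t'$, or that $t'$ and $t$ differ in the bit named by the final pointer.

\emph{Realizability.} Call the answer \emph{accurate} if $t\ge g$ or if it equals table bit $\iota$ of block $t$. Let $W$ consist of all situations in which the answer is accurate or has not yet been given. The strategy $\sigma_{h,C}$ answers accurately if the answer is still due, appends one more letter, and stops. If the grant of a block $t'\ne t$ is claimed, the last pointer names a bit in which $t'$ and $t$ differ. If the grant of block $t$ is claimed, the accurate answer meets it. So $W$ is right-aware.

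\emph{Lower bound.} Suppose a transducer for $\sigma_{\epsilon,\emptyset}$ has fewer than $2^{gB}$ states. Then two data phases with different tables lead to the same state. Say the tables differ in bit $\iota$ of block $t$. Continue both with the same environment moves, which query address $t$ and ask for index $\iota$. Because of the duty, the transducer cannot stop before it has answered. It gives the same answer in both cases, so the answer is inaccurate in one of the two histories, say $h$. By (b), the situation $(h,\{(1,tB)\})$ belongs to the family. But both disjuncts of $\psi$ are false at position $tB$ in every legal extension of $h$. This contradicts (a).
\end{proof}

Taking $s=2^n$ shows that the triply exponential transducer size in Theorem~\ref{thm:upper}(2) is necessary as well.

\section{Conclusion}

We have classified \LTLf synthesis with recurring duties and rights for all quotas. Unboundedly many arrivals, contradictory rights and \LTL environment specifications together leave the problem in 2EXPTIME, as long as the quota is qualitative. Every counting quota makes it 3EXPTIME-complete. In the first case all grants of a right can be merged into one residual. In the second case the agent may have to remember each grant separately, at a cost of exponentially many bits per grant.

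Our results assume full observability, a catalogue known in advance and rights that do not expire, and our lower bounds use a growing number of atoms. We leave open how the classification changes under partial observability, and for quotas that depend on the order or the timing of claims.

\end{document}
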